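# The Price of Suppressing Aliasing in Trigonometric Quadrature Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Trigonometric Quadrature Fourier Features (TQFF) reproduce a spectrally truncated stationary kernel exactly at all integer lags smaller than $n$ in each of $d$ coordinates. They use the minimal number $n^d/2$ of frequencies. At larger lags, which arise at short length-scales, they produce spurious correlations that do not shrink with $n$. We study how far $m$ extra frequencies can reduce this error while keeping exactness and positive weights. Fix $d$ and an even, positive, Lipschitz product spectral weight. For large $n$, and $m$ up to a small multiple of $n^d$, we prove that every such rule has error $\Omega\big(m^{-1/(2d)}(1+m/n)^{-1/2}\big)$ at some lag of size $O(n)$. We construct explicit rules that attain this rate when $d\le2$, and in every dimension when $m\le n$. For a fixed small tolerance $\epsilon$ and large $n$, the price is therefore $\Theta(\epsilon^{-2d})$ extra frequencies, independent of $n$. Tensor product rules need $\Omega(n^{d-1}\epsilon^{-2})$.

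## 1 INTRODUCTION

Fourier features make Gaussian process (GP) regression scalable by replacing a stationary kernel with a short sum of cosines. Random Fourier Features (RFF; Rahimi and Recht, 2007) sample $S$ frequencies, and have root mean square error at most $S^{-1/2}$ at every lag. Quadrature features are far more accurate, but only on a bounded range of lags.

Li, Balakirsky and Mak (2024) introduced TQFF, a Gaussian quadrature rule for cosine polynomials that is exact on a grid of lags. Their experiments favor it over RFF and polynomial quadrature when enough features are available. When the budget is too small for the length-scale, however, they find that TQFF has a long error tail and a larger maximum error than RFF. Length-scales are learned after the budget is set, so this regime is hard to rule out in advance.

This paper asks whether a few extra frequencies can remove that tail without giving up any exactness. Under the assumptions of Section 4.1, the answer has two parts. First, for a fixed tolerance $\epsilon$, a number of extra frequencies independent of the size of the rule is enough. We obtain such rules by coupling the coordinates of TQFF in a cycle. Second, this number must grow like $\epsilon^{-2d}$ once the rule is large. For $d\ge2$, this is much worse than the Monte Carlo count $\epsilon^{-2}$. In dimensions one and two, where TQFF was tested, we find the sharp rate for every budget up to a constant fraction of the size of TQFF.

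## 2 BACKGROUND

### 2.1 Fourier Feature Rules

Let $\lambda$ be normalized Lebesgue measure on $[-\pi,\pi]^d$, and let $\|\cdot\|$ be the maximum norm. TQFF truncates the spectral density using a parameter $\gamma$ and rescales it to this cube. After normalization, the target is

$$\kappa(t)=\int\cos(t\cdot\omega)\,d\mu(\omega),\qquad d\mu=w\,d\lambda,\qquad t_j=\gamma(x_j-x_j')/\theta_j ,$$

where $\mu$ is a probability measure and the $\theta_j$ are length-scales. We measure error against $\kappa$. It differs from the unit-variance, untruncated kernel by at most twice the discarded spectral mass.

A *rule* consists of frequencies $\omega_1,\dots,\omega_S\in\mathbb R^d$ and weights $a_s>0$. It gives the features $\sqrt{a_s}\cos$ and $\sqrt{a_s}\sin$ at each frequency, and has kernel error

$$E(t)=\sum_{s=1}^S a_s\cos(t\cdot\omega_s)-\kappa(t).$$

### 2.2 Trigonometric Quadrature

Throughout, $n=2L$ is even.

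**Definition 1 (Exactness).** A rule is *$n$-exact* if $E(k)=0$ for all $k\in\mathbb Z^d$ with $\|k\|<n$.

This is trigonometric exactness of degree $2L-1$. Li et al. state it for $k\in\mathbb N^d$. We include all signs, because lags have both signs and their rule is exact for all of them.

In one dimension, TQFF is the $L$-point Gauss rule in the variable $\cos\omega$. Its tensor product is $n$-exact with $S=n^d/2$. No $n$-exact rule is smaller, since the Gram matrix of $\kappa$ on $\{0,\dots,n-1\}^d$ has rank $n^d$ and a rule has rank at most $2S$.

### 2.3 Aliasing Beyond the Exact Range

For inputs in $[0,1]^d$, lags leave the exact range once some $\theta_j\le\gamma/n$. The error can then be large. For example, if $d=1$ and $w\equiv1$, TQFF is the midpoint rule. It returns correlation $-1$ at lag $n$, where the true value is $0$.

## 3 RELATED WORK

**Quadrature features.** Dao et al. (2017), Mutný and Krause (2018), Barnett et al. (2023) and Cloninger et al. (2026) bound the error on a domain that the rule resolves. The bound of Li et al. is of the same kind. Munkhoeva et al. (2018) and Belhadji et al. (2024) combine polynomial quadrature with randomization. We know of no earlier rate, upper or lower, for the best error beyond the exact range as a function of the excess number of frequencies.

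**Quadrature on the circle.** One-dimensional positive rules with extra nodes are classical (Jones et al., 1989; Peherstorfer, 2011), as are measures on level sets of Blaschke products (Clark, 1972). The case $d=1$ of Proposition 1 belongs to this theory. Flattening Fourier coefficients with a quadratic phase, or chirp, is also an old device. Borichev et al. (2024) apply oscillatory integral estimates to powers of Blaschke products.

**Cube tilings and spectral gaps.** For constant $w$, minimal rules correspond to cube tilings (Iosevich and Pedersen, 1998; Lagarias et al., 2000). Our cyclic coupling is modeled on lattice tilings by notched cubes and by cubes of two sizes (Kolountzakis, 1998; Bölcskei, 2001). Cyclic examples also appear in recent work on the stability of lattice cube tilings (Frijio, 2026). Huang (2026) and Björklund (2026) study how many points exactness or a spectral gap requires. We ask what a nearly minimal rule must do outside that range. Our lower bound starts from a rank inequality in the style of Welch (1974).

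## 4 TWISTED TRIGONOMETRIC QUADRATURE

We construct the rules, bound their error, and then give the matching lower bound. The proofs are in Appendix A.

### 4.1 Kernel Assumptions

**Assumption 1.** The weight factors as $w(\omega)=\prod_{j=1}^d w_j(\omega_j)$. Each $w_j$ is even, Lipschitz and strictly positive on $[-\pi,\pi]$, with $\int w_j\,d\lambda=1$.

This holds for the squared exponential and product Matérn kernels at any fixed $\gamma$, and we assume it throughout. Constants, including those in $\asymp$, $O$, $\Omega$ and $\Theta$, depend only on $d$ and $w$.

### 4.2 A Family of Exact Rules

Write $z=e^{i\omega}\in\mathbb T$. Let $\phi_{j,l}$ be the orthonormal polynomials in $z$ for $w_j\,d\lambda$, with positive leading coefficients. Their coefficients are real. Set

$$q_j(z)=z^{n-1}\phi_{j,n-1}(1/z),\qquad b_j(z)=z\,\phi_{j,n-1}(z)/q_j(z).$$

Then $b_j$ is a Blaschke product of degree $n$, and $b_j=z^n\overline{q_j}/q_j$ on $\mathbb T$. For a finite Blaschke product $B$, write $B(e^{i\omega})=e^{i\psi_B(\omega)}$. The derivative $\psi_B'$ is a sum of Poisson kernels, one for each zero, so its mean is the degree of $B$.

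Let $U,V$ be Blaschke products with real coefficients and degrees $u,v\ge0$. Put $\varsigma_j=-1$ for $j<d$ and $\varsigma_d=1$. With indices taken modulo $d$, define $\Theta:\mathbb T^d\to\mathbb T^d$ and $J$ by

$$\Theta_j(z)=b_j(z_j)V(z_j)U(z_{j+1})^{\varsigma_j},\qquad
J=\prod_{j}(\psi_{b_j}'+\psi_V')(\omega_j)+\prod_j\psi_U'(\omega_j).$$

**Proposition 1 (Twisted Quadrature).** *The equation $\Theta(z)=(-1,\dots,-1)$ has exactly $(n+v)^d+u^d$ solutions in $\mathbb T^d$. Give each the weight $J^{-1}\prod_j|q_j(z_j)|^{-2}$, and merge conjugate pairs. The result is an $n$-exact rule with frequencies in $[-\pi,\pi]^d$ and*

$$2S\le(n+v)^d+u^d+2^d .$$

The choice $U=V=1$ gives TQFF. Coupling the coordinates through $U$ adds only $u^d$ nodes, however large $n$ is.

### 4.3 Error Bounds for Kernel Approximation

Inside the exact range, TQFF and the twisted rules share a guarantee at non-integer lags.

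**Proposition 2 (Error Inside the Exact Range).** *Take any $n$-exact rule with frequencies in $[-\pi,\pi]^d$, any $0<\eta\le1$ and any integer $1\le\ell<n$. For all real $t$ with $\|t\|\le n-1-\ell$,*

$$|E(t)|\le C_d\Big(\mu\{\|\omega\|\ge\pi-3\eta\}+\sqrt\ell\,e^{-\ell\eta^2/4}\Big),$$

*where $C_d$ depends only on $d$.*

To control larger lags, we take $U$ and $V$ to be chirps. For even $u\ge u_0$, let $B_u$ be the real Blaschke product with zeros

$$\big(1-C_0u^{-1/2}\big)\exp\big(\pm i\pi\sqrt{2l/u}\big),\qquad 1\le l\le u/2 .$$

The absolute constants $C_0$ and $u_0$ are fixed in Lemma 2, and we put $B_0=1$. Define

$$\mathcal R(n,m)=m^{-1/(2d)}\,(1+m/n)^{-1/2},\qquad H=8d(d+1).$$

**Proposition 3 (Upper Bound).** *There are $c_0,c_1,C,n_0>0$ with the following property. Let $n\ge n_0$ and $1\le m\le c_0n^d$. If $d\ge3$, assume also that $m\le n$. Then*

$$T_*:=\frac{c_1n^2}{m^{1/d}+\sqrt n}\ \ge\ Hn,$$

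*and there are $u,v$ such that the twisted rule with $U=B_u$ and $V=B_v$ has $S\le n^d/2+m$ and*

$$\sup_{t\in\mathbb R^d,\ \|t\|\le T_*}|E(t)|\le C\,\mathcal R(n,m).$$

### 4.4 Lower Bound

The next result assumes no structure on the frequencies, and it allows slightly inexact rules.

**Proposition 4 (Lower Bound).** *For every $d\ge1$ there are $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $1\le m\le cn^d$. There is a set $\Lambda\subset\mathbb Z^d\cap[-Hn,Hn]^d$ with $|\Lambda|\le C\,\mathcal R(n,m)^{-2}$ such that*

$$\sum_{k\in\Lambda}E(k)^2\ge c$$

*for every rule that has $S\le n^d/2+m$ and satisfies $|E(k)|\le cn^{-d}$ at all integer lags with $\|k\|<n$.*

The set $\Lambda$ does not depend on the rule. Hence a random rule that meets the hypotheses almost surely has root mean square error $\Omega(\mathcal R)$ at some fixed lag. Combining the two bounds gives the main result.

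**Corollary (Optimal Error).** *Let $n$ be large and $1\le m\le cn^d$ for a small constant $c$. Suppose that $d\le2$ or $m\le n$. For every $T\in[Hn,T_*]$,*

$$\inf_{\substack{n\text{-exact rules}\\ S\le n^d/2+m}}\ \sup_{\|t\|\le T}|E(t)|\ \asymp\ m^{-1/(2d)}(1+m/n)^{-1/2}.$$

## 5 FEATURE BUDGETS

**Fixed tolerance.** Proposition 4 with $m=1$ shows that the error of TQFF on $\|t\|\le Hn$ stays bounded away from zero. For a fixed small $\epsilon$ and all large $n$, reducing it to $\epsilon$ takes $m=\Theta(\epsilon^{-2d})$ extra frequencies. The twisted rule then keeps this accuracy out to lags of order $n^{3/2}$. It thus covers length-scales shorter than planned by a factor of order $\sqrt n$.

**Tensor products.** Consider a tensor product of symmetric one-dimensional $n$-exact rules with $n+m_j$ nodes on the circle. If $S\le n^d/2+m$, then $m_1\le2m/n^{d-1}$. The error along the first axis is that of the first factor. Proposition 4 for $d=1$ therefore forces $m=\Omega(n^{d-1}\epsilon^{-2})$ for fixed small $\epsilon$ and large $n$.

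**The plane.** For $d=2$ and $C/n\le\epsilon\le c$, the least budget that gives error $\epsilon$ on $\|t\|\le Hn$ is

$$m\asymp\min\{\epsilon^{-4},\ n^{2/3}\epsilon^{-4/3}\}.$$

**Matching RFF.** In every dimension, an $n$-exact rule with error $O(S^{-1/2})$ on $\|t\|\le Hn$ needs a constant fraction more frequencies than TQFF. For $d\le2$, a small constant fraction suffices.

## 6 DISCUSSION

TQFF has the fewest frequencies possible for its exactness, and this minimality forces large spurious correlations. A twist of size independent of $n$ reduces them to any fixed tolerance, over the range in Proposition 3. For large $n$, no exact positive rule does so at lower order of cost.

The results have limits. For $d\ge3$ and $m\gg n$, we prove a lower bound but no matching construction. The constants are not optimized and depend on $\min w$, which is small when $\gamma$ is large. We also bound kernel error only. The effect on GP posteriors at practical feature counts has not been tested.

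## References

- Barnett, A., Greengard, P. and Rachh, M. (2023). Uniform approximation of common Gaussian process kernels using equispaced Fourier grids. arXiv:2305.11065.
- Belhadji, A., Zhu, Q. J. and Marzouk, Y. (2024). On the design of scalable, high-precision spherical-radial Fourier features. arXiv:2408.13231.
- Björklund, M. (2026). Stealthy point processes and lattice induction. arXiv:2607.25616.
- Bölcskei, A. (2001). Filling space with cubes of two sizes. *Publ. Math. Debrecen* 59.
- Borichev, A., Fouchet, K. and Zarouf, R. (2024). On the Fourier coefficients of powers of a finite Blaschke product. *IMRN*.
- Clark, D. N. (1972). One dimensional perturbations of restricted shifts. *J. Analyse Math.* 25.
- Cloninger, A., Le Gia, Q. T. and Mhaskar, H. N. (2026). Spectral bounds for kernel quadrature. arXiv:2609.00553.
- Dao, T., De Sa, C. and Ré, C. (2017). Gaussian quadrature for kernel features. *NeurIPS*.
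- Frijio, D. (2026). Quantitative Hajós theory and sharp stability of lattice cube tilings. arXiv:2611.38251.
- Huang, X. (2026). Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844.
- Iosevich, A. and Pedersen, S. (1998). Spectral and tiling properties of the unit cube. *IMRN*.
- Jones, W. B., Njåstad, O. and Thron, W. J. (1989). Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. *Bull. London Math. Soc.* 21.
- Kolountzakis, M. (1998). Lattice tilings by cubes: whole, notched and extended. *Electron. J. Combin.* 5.
- Lagarias, J., Reeds, J. and Wang, Y. (2000). Orthonormal bases of exponentials for the $n$-cube. *Duke Math. J.* 103.
- Li, K., Balakirsky, M. and Mak, S. (2024). Trigonometric quadrature Fourier features for scalable Gaussian process regression. *AISTATS*. arXiv:2310.14544.
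- Munkhoeva, M., Kapushev, Y., Burnaev, E. and Oseledets, I. (2018). Quadrature-based features for kernel approximation. *NeurIPS*.
- Mutný, M. and Krause, A. (2018). Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. *NeurIPS*.
- Peherstorfer, F. (2011). Positive trigonometric quadrature formulas and quadrature on the unit circle. *Math. Comp.* 80.
- Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. AMS.
- Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.
- Welch, L. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20.

# Supplementary Material

## A Proofs

Associate with a rule the measure $\nu=\sum_s\frac{a_s}2(\delta_{\omega_s}+\delta_{-\omega_s})$, so that $E(t)=\int e^{it\cdot\omega}\,d(\nu-\mu)$. When integrating periodic functions, we identify $\nu$ with its image on $\mathbb T^d$. Derivatives are taken in $\omega$. The Fejér kernel is

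$$F_\ell(z)=\sum_{|k|<\ell}\Big(1-\frac{|k|}\ell\Big)z^k=\frac{|1-z^\ell|^2}{\ell\,|1-z|^2}.$$

For $|\tau|\le\frac12$, let $\epsilon_\tau$ be the periodic extension of $e^{i\tau\omega}$ from $(-\pi,\pi]$.

### A.1 Necessary Results

We drop the coordinate index here. The following facts are standard (Simon, 2005, Sections 1.7 and 2.2). The polynomial $q$ has no zeros in the closed unit disc, $q(0)>0$, and

$$\int z^k|q|^{-2}\,d\lambda=\int z^kw\,d\lambda\qquad(|k|<n), \tag{1}$$

$$(1-x\bar y)\sum_{l<n}\phi_l(x)\overline{\phi_l(y)}=q(x)\overline{q(y)}\,\big(1-b(x)\overline{b(y)}\big). \tag{2}$$

Bernstein's inequality states that $\|p'\|_r\le n\|p\|_r$ for trigonometric polynomials of degree at most $n$ and $1\le r\le\infty$. Van der Corput's lemma (Stein, 1993, Chapter VIII) states that if $\Psi$ is real and smooth with $|\Psi''|\ge\beta$ on an interval $I$, then

$$\Big|\int_Ip\,e^{i\Psi}\,d\omega\Big|\le C\beta^{-1/2}\big(\|p\|_\infty+\|p'\|_1\big). \tag{3}$$

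The first lemma is a form of Szegő's asymptotics.

**Lemma 1.** *As $n\to\infty$, $q$ converges uniformly on $\mathbb T$ to a continuous function $q_\infty$ with $|q_\infty|^{-2}=w$. Moreover, $\|q-q_\infty\|_2\le C/n$, $\|q'\|_2\le C$ and $\|q'\|_\infty\le C\sqrt n$.*

*Proof.* Since $w$ is even, $\log w$ is Lipschitz on the circle. It and its conjugate function therefore have derivatives in $L^2$. So does the outer function $q_\infty$ with modulus $w^{-1/2}$ and $q_\infty(0)>0$.

Put $f=q_\infty(0)q_\infty$. For each polynomial $p$ we have $\int p\bar fw\,d\lambda=q_\infty(0)\int p/q_\infty\,d\lambda=p(0)$. By (2) at $y=0$, the $L^2(w)$ projection of $f$ onto polynomials of degree below $n$ is thus $q(0)q$.

Let $f_n$ be the Taylor polynomial of $f$ of degree $n-1$. Then $\|f-f_n\|_2\le C/n$, $\|f_n'\|_2\le C$, and $f_n\to f$ uniformly. Projecting $f-f_n$ gives $\|q(0)q-f_n\|_2\le C/n$. This difference has degree below $n$, so its supremum is $O(n^{-1/2})$ and its derivative is $O(1)$ in $L^2$. Its constant coefficient gives $q(0)=q_\infty(0)+O(1/n)$. The claims follow, the last by Cauchy–Schwarz. ∎

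**Lemma 2.** *There are absolute constants $C_0$ and $u_0$, with $u_0$ even, such that for even $u\ge u_0$ the phase $\chi_u=\psi_{B_u}$ satisfies*

$$0<\chi_u'\le3u,\qquad|\chi_u''|\le u,\qquad|\chi_u^{(l)}|\le C_l\,u^{(l+1)/2}\quad(l\ge1).$$

*Moreover, $|\chi_u''|\ge u/4$ on the two intervals where $|\sin\omega|\ge2C_0u^{-1/2}$.*

*Proof.* Put $\delta=C_0u^{-1/2}$, $r=1-\delta$ and $\vartheta_k=\pi\sqrt{2k/u}$. Let $P_r(x)=(1-r^2)/|1-re^{ix}|^2$. Then $\chi_u'(\omega)=\sum_{k=1}^{u/2}\sum_\pm P_r(\omega\pm\vartheta_k)$. Differentiating the two factors of the denominator gives $|P_r^{(l)}|\le C_l\delta^{-l}P_r$.

The measure $u|\vartheta|\,d\vartheta/\pi^2$ gives mass one to each interval $\pm[\vartheta_{k-1},\vartheta_k]$. Hence a sum $\sum f(\pm\vartheta_k)$ differs from the integral of $f$ against this measure by at most $\int|f'|$. Taking $f=P_r(\omega-\cdot)$ gives $\chi_u'\le2u+O(1/\delta)$. Taking $f=P_r'(\omega-\cdot)$ and integrating by parts gives

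$$\chi_u''(\omega)=\frac u{\pi^2}\int_{-\pi}^{\pi}P_r(\omega-\vartheta)\operatorname{sgn}\vartheta\,d\vartheta+O(\delta^{-2})
=\frac{4u}{\pi^2}\arctan\frac{2r\sin\omega}{1-r^2}+O\Big(\frac u{C_0^2}\Big).$$

Choose $C_0$ so that both error terms are at most $u/20$, and then $u_0$ so that $r\ge\frac12$. The main term has modulus at most $2u/\pi$ everywhere, and at least $u/\pi$ when $|\sin\omega|\ge2\delta$. Finally, $|\chi_u^{(l)}|\le C_l\delta^{1-l}\chi_u'$. ∎

### A.2 Proof of Proposition 1

**Number of nodes.** In angular coordinates, the derivative of $\Theta$ is a diagonal matrix plus a weighted $d$-cycle. The sign of the cycle is $(-1)^{d-1}=\prod_j\varsigma_j$, so the determinant is $J>0$. Thus $\Theta$ is a covering map of the torus, with $\int J\,d\lambda=(n+v)^d+u^d$ sheets.

Since $\Theta(\bar z)=\overline{\Theta(z)}$, the nodes are invariant under conjugation, and so are the weights. At most $2^d$ nodes are self-conjugate. This gives the bound on $S$.

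**Expansion of the rule.** Let $f=\prod_jf_j(z_j)$ be smooth, and put $g=\prod_j|q_j|^{-2}$. The function $\alpha\mapsto\sum_{\Theta(z)=\alpha}(fg/J)(z)$ is smooth on $\mathbb T^d$. By change of variables, its integral against $\alpha^h$ is $\int fg\,\Theta^h\,d\lambda$. Evaluating its Fourier series at $(-1,\dots,-1)$ gives

$$\int f\,d\nu=\sum_{h\in\mathbb Z^d}(-1)^{h_1+\dots+h_d}\prod_jI_j(h),\qquad
I_j(h)=\int f_j\,|q_j|^{-2}(b_jV)^{h_j}U^{\tilde h_j}\,d\lambda, \tag{4}$$

where $\tilde h_j=\varsigma_{j-1}h_{j-1}$.

**Exactness.** Take $f=z^k$ with $\|k\|<n$. By (1), the term $h=0$ equals $\int f\,d\mu$.

If $h\ne0$, some index $j$ has $h_j\ne0$ and $h_j\tilde h_j\ge0$. Otherwise, $h_j\ne0$ would force $h_j\tilde h_j<0$, and so $h_{j-1}\ne0$. All coordinates would then be nonzero, and $\prod_jh_j\tilde h_j$ would have sign $(-1)^d$. But this product equals $(-1)^{d-1}\prod_jh_j^2$.

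Fix such a $j$. If $h_j>0$, the integrand of $I_j(h)$ is

$$z^{k_j+n}\,q_j^{-2}\,b_j^{h_j-1}V^{h_j}U^{\tilde h_j}.$$

This is analytic in the closed disc and vanishes at $0$, so $I_j(h)=0$. The case $h_j<0$ follows by conjugation. ∎

### A.3 Proof of Proposition 2

Let $K$ be $\cos^{2\ell}(\omega/2)$, normalized to have mean one. Its mass outside $[-\eta,\eta]$ is at most $\beta=2\sqrt\ell\,e^{-\ell\eta^2/4}$. Write $t=k+\tau$ with $k\in\mathbb Z^d$ and $\|\tau\|\le\frac12$. Put

$$p_j=\frac{K*\epsilon_{\tau_j}}{\int K(x)\cos(\tau_jx)\,d\lambda}.$$

The denominator is at least $\int K\cos^2(x/2)\,d\lambda\ge\frac12$. So $|p_j|\le2$, and $|p_j-e^{i\tau_j\omega}|\le4\beta$ for $|\omega|\le\pi-\eta$. The rule integrates $\prod_jz_j^{k_j}p_j$ exactly. Therefore

$$|E(t)|\le C_d\Big(\beta+\sum_j(\nu+\mu)\{|\omega_j|>\pi-\eta\}\Big).$$

The rule also integrates $K*\mathbf 1_{\{|\omega_j|\ge\pi-2\eta\}}$ exactly. This function lies in $[0,1]$. It is at least $1-\beta$ for $|\omega_j|>\pi-\eta$, and at most $\beta$ for $|\omega_j|<\pi-3\eta$. Hence $\nu\{|\omega_j|>\pi-\eta\}\le\mu\{|\omega_j|\ge\pi-3\eta\}+2\beta$, which proves the bound. ∎

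### A.4 Proof of Proposition 3

**Parameters.** Put $M=T_*/n$. We choose $c_1$ small below, and then choose $c_0$ and $n_0$ so that $M\ge H$. If $m<2u_0^d$, TQFF suffices, because $|E|\le2$.

Otherwise, let $u$ be the largest even integer at most $(m/2)^{1/d}$. If $d=2$ and $m\ge4u_0n$, let $v$ be the largest even integer at most $m/(4n)$. In all other cases let $v=0$ and $\chi_0=0$. Then $(n+v)^d\le n^d+3m/4$ and $2^d\le u^d\le m/2$, so $S\le n^d/2+m$. For small $c_1$ we also have

$$M(u+\sqrt n)\le c_1n,\qquad24Mv\le u,\qquad\mathcal R\asymp\big(u\max\{v,1\}\big)^{-1/2}\ge\frac1u\ge\frac Mn\ge\frac1n . \tag{5}$$

**Reduction to periodic integrands.** Let $\|t\|\le Mn$, and write $t=k+\tau$ as in A.3. Let $K$ now be $F_L^2$, normalized to have mean one. Then $K(x)\le Cn(1+n|x|)^{-4}$ on $[-\pi,\pi]$. The polynomial $p_j=K*\epsilon_{\tau_j}$ has degree below $n$ and satisfies

$$|p_j|\le1,\qquad\|p_j'\|_1\le C,\qquad|p_j(\omega)-e^{i\tau_j\omega}|\le\frac Cn+\frac C{(1+n(\pi-|\omega|))^3}.$$

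Both $\mu$ and $\nu$ give mass $O(1/n)$ to any coordinate slab of width $1/n$. For $\nu$, this follows by integrating a translate of $F_n$ exactly. With $f_j=z_j^{k_j}p_j$, we obtain

$$E(t)=\int\prod_jf_j\,d(\nu-\mu)+O(1/n).$$

By Lemma 1, the term $h=0$ in (4) is $\int\prod_jf_j\,d\mu+O(1/n)$. By (1), every $|I_j(h)|\le1$. To bound the terms $h\ne0$, put $\Delta=\|h+k/n\|$. Note that $\|h\|\le3M\max\{\Delta,1\}$.

**Terms with $\Delta\ge1$.** Choose $j$ with $|h_j+k_j/n|=\Delta$, and put $\xi=-2\arg q_j$. Then $I_j(h)=\int Ae^{i\Psi}\,d\lambda$, where

$$A=p_j|q_j|^{-2},\qquad\Psi'=k_j+nh_j+h_j(\xi'+\chi_v')+\tilde h_j\chi_u'.$$

By Lemmas 1 and 2 and (5), for small $c_1$,

$$|\Psi'-k_j-nh_j|\le3M\Delta(C\sqrt n+6u)\le n\Delta/2 .$$

So $G=\Psi'/(n\Delta)$ satisfies $\frac12\le|G|\le\frac32$.

Let $1\le l\le d+1$. Lemma 1 and Bernstein's inequality give

$$\|A^{(l)}\|_\infty\le Cn^l,\quad\|A^{(l)}\|_1\le Cn^{l-1},\quad\|\xi^{(l+1)}\|_\infty\le Cn^{l+1/2},\quad\|\xi^{(l+1)}\|_1\le Cn^l.$$

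Lemma 2 and $Mu\le n$ give $(M/n)|\chi_u^{(l+1)}|\le Cn^{l-1}$, using $|\chi_u''|\le u$ when $l=1$. The same holds for $\chi_v$. Since $M\le\sqrt n$, both $X=A$ and $X=G$ satisfy

$$\|X^{(l)}\|_\infty\le Cn^l,\qquad\|X^{(l)}\|_1\le CMn^{l-1}.$$

Integrate by parts $d+1$ times. Each step replaces the amplitude $X$ by $i(X/G)'/(n\Delta)$, and periodicity removes the boundary terms. Apart from the factor $(n\Delta)^{-d-1}$, each resulting term is a bounded function times a product of derivatives of $A$ and $G$ of total order $d+1$. Bound one differentiated factor in $L^1$ and the rest in $L^\infty$. This gives

$$|I_j(h)|\le C\,(M/n)\,\Delta^{-d-1}.$$

The terms with $\Delta\ge1$ therefore sum to $O(M/n)$, which is $O(\mathcal R)$ by (5).

**Terms with $\Delta<1$.** There are at most $2^d$ of these, and each has $\|h\|\le3M$. The integrand of $I_j(h)$ is

$$p_j\,W\,z^{k_j+nh_j}\,e^{i(h_j\chi_v+\tilde h_j\chi_u)},\qquad W=|q_j|^{-2}(\overline{q_j}/q_j)^{h_j}.$$

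Lemma 1 gives $\|W\|_\infty\le C$ and $\|W'\|_2\le C(1+|h_j|)$. Splitting the Fourier series of $W$ at frequency $1+|h_j|$ and applying Cauchy–Schwarz gives $\|\widehat W\|_{\ell^1}\le C(1+|h_j|)^{1/2}$.

Suppose that $\tilde h_j\ne0$. On the two intervals of Lemma 2, the second derivative of the phase has modulus at least $|\tilde h_j|u/4-3Mv\ge|\tilde h_j|u/8$. There we expand $W$ and apply (3) to each term. The rest of the circle has length $O(u^{-1/2})$, and the integrand is bounded. Hence

$$|I_j(h)|\le Cu^{-1/2}\Big(1+\sqrt{|h_j|/|\tilde h_j|}\Big). \tag{6}$$

If instead $\tilde h_j=0$, $h_j\ne0$ and $v>0$, the same argument with $\chi_v$ gives $|I_j(h)|\le Cv^{-1/2}$.

Now choose $j$ with $|\tilde h_j|=\|h\|$. By (6), $|I_j(h)|\le Cu^{-1/2}$, which settles the case $v=0$.

If $v>0$, then $d=2$, and the other index $j'$ has $|h_{j'}|=\|h\|>0$. If $\tilde h_{j'}=0$, its factor is $O(v^{-1/2})$ as above. Otherwise, (6) and (5) bound it by $C\sqrt{M/u}\le Cv^{-1/2}$. So each of these terms is $O((uv)^{-1/2})=O(\mathcal R)$. ∎

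### A.5 Proof of Proposition 4

We define an aliasing energy whose total mass is at most about $d$. Near-minimality forces every centered box of volume at least a constant times $m$ to hold nearly one unit of it. Given $d+1$ such boxes, a constant amount must then lie in their overlaps, which we can make small.

Fix a small $\eta>0$ depending only on $d$. We take $c\le\eta\min w$ and $n$ large.

**Step 1: the rank inequality.** On $\mathbb T^d$, the measure $\nu$ has $N\le n^d+2m$ atoms $x$, with masses $\nu_x$. Define the $N\times n^d$ matrix

$$Y_{x,l}=\sqrt{\nu_x}\prod_j\phi_{j,l_j}(x_j),\qquad l\in\{0,\dots,n-1\}^d.$$

The monomial Gram matrices of $\nu$ and $\mu$ differ by at most $c$ in Frobenius norm. That of $\mu$ is at least $(\min w)I$. Hence

$$\|Y^*Y-I\|_F\le\eta. \tag{7}$$

For $P=YY^*$, expanding the traces gives

$$\sum_{x\ne y}|P_{xy}|^2\le\|P-I\|_F^2=\|Y^*Y-I\|_F^2+N-n^d\le3m.$$

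Put $\sigma=\prod_j|q_j|^2\cdot\nu$ and $\zeta_j=b_j(x_j)\overline{b_j(y_j)}$. By (7), the mass of $\sigma$ lies in $[1-\eta,1+\eta]$. By (2),

$$\sigma_x\sigma_y\prod_j|1-\zeta_j|^2=|P_{xy}|^2\prod_j|x_j-y_j|^2.$$

For positive integers $\ell_1,\dots,\ell_d$, define $\Pi_{xy}=\sigma_x\sigma_y\prod_jF_{\ell_j}(x_j\bar y_j)\ge0$. Since $F_\ell(z)|1-z|^2\le4/\ell$, and the terms with $x=y$ vanish,

$$\sum_{x,y}\Pi_{xy}\prod_j|1-\zeta_j|^2\le\frac{3\cdot4^d\,m}{\ell_1\cdots\ell_d}. \tag{8}$$

**Step 2: every large box holds energy.** Put $g_h=(H-|h|)/H^2$ and

$$\varphi(\zeta)=\frac{F_H(\zeta)}H=\frac1H+\sum_{0<|h|<H}g_h\zeta^h .$$

Then $0\le\varphi\le1$, and

$$1-\varphi(\zeta)=\frac1{2H^2}\sum_{0\le h,h'<H}|\zeta^h-\zeta^{h'}|^2\le H^2|1-\zeta|^2.$$

Consequently,

$$1-\sum_j\varphi(\zeta_j)\le\prod_j\big(1-\varphi(\zeta_j)\big)\le H^{2d}\prod_j|1-\zeta_j|^2. \tag{9}$$

Define a measure on $\mathbb Z^d$ by

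$$\rho(k)=\sum_{j=1}^d\ \sum_{0<|h|<H}g_h\Big|\int b_j(z_j)^hz^k\,d\sigma\Big|^2.$$

Let $R=\{k:|k_i|<\ell_i\text{ for all }i\}$, the box with half-widths $\ell_i$. Expanding the Fejér kernels gives, for every $h$,

$$\sum_{x,y}\Pi_{xy}\zeta_j^h=\sum_{k\in R}\prod_i\Big(1-\frac{|k_i|}{\ell_i}\Big)\Big|\int b_j^hz^k\,d\sigma\Big|^2.$$

The case $h=0$ shows that $\sum\Pi_{xy}\ge(1-\eta)^2$. Summing (9) against $\Pi$ and using (8), we get

$$\rho(R)\ge\Big(1-\frac dH\Big)(1-\eta)^2-\frac{3(2H)^{2d}m}{\ell_1\cdots\ell_d}.$$

Here $d/H=1/(8(d+1))$. So, for small $\eta$ and a large constant $C_1=C_1(d)$,

$$\rho(R)\ge1-\frac1{4(d+1)}\qquad\text{whenever }\ \ell_1\cdots\ell_d\ge C_1m. \tag{10}$$

**Step 3: the total energy.** Put $\ell=\lfloor n/4\rfloor$ and $R_*=\{k:\|k\|<\ell\}$. Let $q^\circ$ be the product $\prod_jq_j$ formed with $n/2$ in place of $n$. If a trigonometric polynomial $p$ has spectrum in $R_*$, then a monomial times $pq^\circ$ is a polynomial of degree below $n$ in each variable. Lemma 1 and (7) give

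$$\int|p|^2d\sigma\le(1+o(1))\int|pq^\circ|^2d\nu\le(1+o(1))(1+\eta)\int|pq^\circ|^2d\mu\le(1+2\eta)\int|p|^2d\lambda.$$

By duality, every function $f$ satisfies

$$\sum_{k\in R_*}\Big|\int fz^k\,d\sigma\Big|^2\le(1+2\eta)\int|f|^2\,d\sigma. \tag{11}$$

Since $|b_j|=1$ and $\sum_hg_h\le1$, it follows that $\rho(R_*)\le d(1+2\eta)(1+\eta)\le d+\frac14$.

**Step 4: overlapping boxes.** Let $R_0$ have all half-widths equal to $r_0=\lceil(C_1m)^{1/d}\rceil$. If $d=1$, put $R_1=R_0$. If $d\ge2$, let $R_j$ have half-width $\ell$ in direction $j$, for $1\le j\le d$, and half-width

$$r_1=\big\lceil(C_1m/\ell)^{1/(d-1)}\big\rceil$$

in every other direction. For small $c$ we have $C_1m\le\ell^d$, so $r_1\le r_0\le\ell$. Thus all $d+1$ boxes lie in $R_*$ and satisfy (10).

Let $\Gamma$ be the union of the intersections $R_i\cap R_j$ with $i\ne j$. Its size is $O(r_0r_1^{d-1})$, or $O(r_0)$ if $d=1$. In both cases,

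$$|\Gamma|\le Cm^{1/d}(1+m/n)=C\,\mathcal R^{-2}.$$

Pointwise, $\sum_{j=0}^d\mathbf 1_{R_j}\le\mathbf 1_{R_*}+d\,\mathbf 1_\Gamma$. Integrating against $\rho$ gives $d\,\rho(\Gamma)\ge(d+\frac34)-(d+\frac14)=\frac12$. Therefore some $j$ and some $h$ with $0<|h|<H$ satisfy

$$\Big(\sum_{k\in\Gamma}\Big|\int b_j^hz^k\,d\sigma\Big|^2\Big)^{1/2}\ge\frac1{\sqrt2\,d}. \tag{12}$$

**Step 5: return to the kernel error.** We have $b_j^h\,d\sigma=z_j^{hn}Z_n\,d\nu$, where $Z_n=(\overline{q_j}/q_j)^h\prod_i|q_i|^2$. By Lemma 1, $Z_n$ converges uniformly to a continuous function. So there is a trigonometric polynomial $p=p_{j,h}$, independent of $n$, $m$ and the rule, such that for large $n$,

$$|Z_n-p|\le\frac1{4d}\prod_i|q_i|^2.$$

Apply (11) with $f=z_j^{hn}(Z_n-p)/\prod_i|q_i|^2$. It shows that replacing $Z_n$ by $p$ changes the left side of (12) by at most $\sqrt2/(4d)$. So the numbers $\int z^kz_j^{hn}p\,d\nu$ have $\ell^2(\Gamma)$ norm at least $1/(2\sqrt2\,d)$.

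The same integrals against $\mu$ are Fourier coefficients of the fixed function $pw\in L^2$, at frequencies of norm at least $3n/4$. Their $\ell^2$ norm tends to zero. Let $\mathbf e_j$ be the $j$th unit vector. For large $n$ we conclude that

$$\frac1{4d}\le\Big(\sum_{k\in\Gamma}\Big|\sum_l\hat p(l)\,E(k+l+hn\mathbf e_j)\Big|^2\Big)^{1/2}\le\|\hat p\|_{\ell^1}\Big(\sum_{k\in\Lambda}E(k)^2\Big)^{1/2},$$

where

$$\Lambda=\bigcup_{j=1}^d\ \bigcup_{0<|h|<H}\big(hn\mathbf e_j+\Gamma+\operatorname{supp}\hat p_{j,h}\big).$$

This set does not depend on the rule. It has $O(\mathcal R^{-2})$ elements, and it lies in $[-Hn,Hn]^d$ for large $n$. Only finitely many polynomials $p_{j,h}$ occur, so $\|\hat p\|_{\ell^1}\le C$. Decreasing $c$ if necessary completes the proof. ∎
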